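# A SHORT PROOF OF THE EXACT RATE OF CONVERGENCE OF A BRANCHING PARTICLE APPROXIMATION TO THE ZAKAI EQUATION

Claude

*Autonomous unpublished manuscript*

Crisan [*Ann. Probab.* **31** (2003) 693–718] showed that the minimal variance branching approximation to the Zakai equation, with $N$ initial particles and branching every $\delta$ units of time, has mean square error asymptotic to $c(t)/(N\sqrt\delta)$ at a branching time $t$, under the reference measure. We give a short proof by counting pairs of particles. It assumes Lipschitz signal coefficients and bounded continuous observation and test functions, and it gives the limit as $\delta\to0$ uniformly in $N$. The backward stochastic partial differential equation is needed only to put $c(t)$ in Crisan's form. For that step we assume that it has a solution with square-integrable supremum norm, but no bound on the gradient.

*AMS subject classifications.* 93E11, 60J85, 65C35.

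*Key words and phrases.* Zakai equation, branching particle filter, mean square error, many-to-two formula.

**1. Introduction.** Consider a signal $X$ in $\mathbb R^d$ and an observation $Y$ in $\mathbb R^m$ governed by

$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dV_t,\tag{1}$$

$$dY_t=h(X_t)\,dt+dW_t,\tag{2}$$

with $V$ and $W$ independent standard Brownian motions. Given the observations up to time $t$, the law of $X_t$ is $p_t/p_t(1)$, where the random measure $p_t$ solves the Zakai equation [15]

$$p_t(\varphi)=\pi_0(\varphi)+\int_0^tp_s(A\varphi)\,ds+\int_0^tp_s(h^*\varphi)\,dY_s .$$

Here $A$ is the generator of $X$, $\pi_0$ is its initial law and $*$ denotes transposition.

Crisan, Gaines and Lyons [5] approximate $p_t$ by the empirical measure $U_N(t)$ of a population that starts with $N$ particles and branches at the multiples of a step $\delta$. Crisan [4, Theorem 10] found the exact size of the error. He takes $f,\sigma$ Lipschitz, $h$ bounded and Lipschitz, and $t$ a multiple of $\delta$. He also assumes square-integrable bounds on the solution $\psi$ of a backward equation with terminal value $\varphi$, and on its gradient. His result is that, as $\delta\to0$ and $N\sqrt\delta\to\infty$,

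$$N\sqrt\delta\;\tilde E\big[((U_N(t),\varphi)-p_t(\varphi))^2\big]\longrightarrow\sqrt{\frac2\pi}\int_0^t\tilde E\big[p_s(\psi_s^2|h|)\big]\,ds,\tag{3}$$

where $\tilde E$ is expectation under the reference measure.

The proof in [4] has three main parts. First, the offspring variance is expressed through the local times of an exponential martingale. Second, formulas mixing forward and backward Itô integrals are established for $\psi$ along a particle path, by a density argument. Third, the error is decomposed into martingale increments, which are estimated with these formulas. We know of no other proof of (3). Related algorithms with normalized weights are treated in [1, Chapter 9] and [6]. Kouritzin and Sun [10] use Fourier analysis to obtain upper bounds for stable signals observed at discrete times.

Our proof needs none of these three parts. Given $Y$, the $N$ families of particles are independent, so it is enough to find the second moment of one family. We expand it as a sum over pairs of particles, sort the pairs by the time at which their lines of descent separate, and integrate out $Y$. The result is an exact formula for the error (Proposition 2), which after scaling is a Riemann sum plus a term that vanishes in the limit. We obtain (3) for bounded continuous $h$ and $\varphi$, without the gradient bound and with no relation between $N$ and $\delta$ (Theorem 4).

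The tools are known ones. Sorting pairs by their last common ancestor is the many-to-two method; see Sawyer [14] and Harris and Roberts [8]. Cérou, Del Moral and Guyader [2] use coalescence in a similar way to compute variances of discrete-time particle models. Averaging over a Gaussian environment to get a two-particle Feynman–Kac weight is familiar for superprocesses in random environments [12], [3, Section 3]. The approximation of the offspring variance by the distance of the mean from $1$ is present in [4] and [10]. Our contribution is to combine these ideas into a direct proof of (3). We use no result of [4] or [5]. From stochastic calculus we need Girsanov's theorem, Itô's product rule, the Burkholder–Davis–Gundy inequality and the basic properties of Lipschitz stochastic differential equations [9].

Section 2 fixes the assumptions, and Section 3 constructs the particle system. Section 4 proves the main theorem. Section 5 treats times that lie between branchings.

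**2. Filtering framework.** Fix $t>0$. Throughout, $f$ and $\sigma$ are globally Lipschitz, $X_0$ is square integrable and independent of $(V,W)$, and $Y_0=0$. The functions $h:\mathbb R^d\to\mathbb R^m$ and $\varphi:\mathbb R^d\to\mathbb R$ are bounded and continuous. We write $|\cdot|$ for the Euclidean norm and set

$$\kappa=\sup_x|h(x)|,\qquad H(x,x')=h^*(x)h(x').$$

We take $0<\delta\le t$. The letter $C$ and the constants implicit in $O(\cdot)$ depend only on $t$, $\kappa$ and $\|\varphi\|_\infty$.

The reference measure $\tilde P$ has density $\exp(-\int_0^th^*(X_s)\,dW_s-\frac12\int_0^t|h(X_s)|^2ds)$ with respect to the original probability. By Girsanov's theorem, under $\tilde P$ the signal keeps its law and $Y$ is a Brownian motion on $[0,t]$ independent of it. We work under $\tilde P$ from now on. Let $\mathcal Y_s=\sigma(Y_r,r\le s)$, $\mathcal Y=\mathcal Y_t$ and

$$\Lambda_{r,s}(X)=\exp\Big(\int_r^sh^*(X_\rho)\,dY_\rho-\frac12\int_r^s|h(X_\rho)|^2\,d\rho\Big).$$

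The unnormalized filter is defined by

$$p_s(\varphi)=\tilde E[\varphi(X_s)\Lambda_{0,s}(X)\mid\mathcal Y_s].$$

Let $(X,X')$ be any pair of continuous processes independent of $Y$. Given the pair, the stochastic integrals in $\Lambda(X)$ and $\Lambda(X')$ are Wiener integrals. They are thus jointly Gaussian, and those over disjoint intervals are independent. In particular,

$$\tilde E[\Lambda_{r,s}(X)\mid X,X']=1,\qquad \tilde E[\Lambda_{r,s}(X)\Lambda_{r,s}(X')\mid X,X']=\exp\int_r^sH(X_\rho,X'_\rho)\,d\rho.\tag{4}$$

Taking $X'=X$ and using Jensen's inequality gives $\tilde E[p_t(\varphi)^2]\le\|\varphi\|_\infty^2e^{\kappa^2t}$.

Let $X^x$ and $\hat X^x$ be independent solutions of (1) started at $x$. For $s\in[0,t]$, define

$$g_s(x)=\tilde E\Big[\varphi(X^x_{t-s})\,\varphi(\hat X^x_{t-s})\exp\int_0^{t-s}H(X^x_r,\hat X^x_r)\,dr\Big].\tag{5}$$

The quantity in brackets is a bounded continuous function of $s$ and the two paths. Also, $\tilde E\sup_{r\le t}|X^x_r-X^y_r|^2\to0$ as $y\to x$ when the two solutions are driven by the same noise. Hence $g$ is bounded by $C$ and jointly continuous in $(s,x)$. Put

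$$c(t)=\sqrt{\frac2\pi}\int_0^t\tilde E\big[|h(X_s)|\,g_s(X_s)\big]\,ds.\tag{6}$$

The field $\psi$ in (3) solves the backward Itô equation

$$\psi_s=\varphi+\int_s^tA\psi_r\,dr+\int_s^th^*\psi_r\,\bar dY_r,\qquad 0\le s\le t.\tag{7}$$

We understand this in the usual strong sense. The field is jointly measurable, and $\psi_s$ belongs to the domain $\mathcal D(A)\subset C_b(\mathbb R^d)$ and depends only on the increments of $Y$ on $[s,t]$. Almost surely $\int_0^t\sup_{|x|\le R}|A\psi_r(x)|\,dr<\infty$ for every $R$, and (7) holds at each $x$. This covers both classical solutions and solutions of (7) as an equation in $C_b(\mathbb R^d)$. Of the two bounds in condition (20) of [4], we use only the first:

$$\tilde E\Big[\sup_{s\le t}\|\psi_s\|_\infty^2\Big]<\infty.\tag{8}$$

**3. Branching particle system.** The algorithm starts with $N$ independent particles of law $\pi_0$. Between the multiples of $\delta$ they move as independent copies of the signal. At time $k\delta$, a particle with path $X$ is replaced, at its current position, by a random number of children with mean

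$$\mu_k(X)=\Lambda_{(k-1)\delta,k\delta}(X)$$

and the smallest possible variance. Given the paths and $Y$, different particles make these choices independently. The quantity $(U_N(t),\varphi)$ is $1/N$ times the sum of $\varphi$ over the particles alive at time $t$. If $t$ is a branching time, they are counted after the branching.

The integer-valued law with mean $\mu\ge0$ and least variance is that of $q=[\mu+\xi]$. Here $\xi$ is uniform on $[0,1)$, and $[\cdot]$ and $\{\cdot\}$ denote integer and fractional parts. The variance is $\{\mu\}(1-\{\mu\})$. For $j\in\mathbb N=\{1,2,\dots\}$, let $a_j(\mu)$ be the probability that $q\ge j$. Counting children, and then ordered pairs of distinct children, gives

$$\sum_ja_j(\mu)=\mu,\qquad\sum_{i\ne j}a_{i\vee j}(\mu)=b(\mu),\tag{9}$$

where

$$b(\mu)=\tilde E[q(q-1)]=\mu(\mu-1)+\{\mu\}(1-\{\mu\}).$$

We construct one family by giving a path to every potential descendant, whether or not it is born. Let $K=[t/\delta]$. Individuals are labelled by words $u=(u_1,\dots,u_k)\in\mathbb N^k$ with $0\le k\le K$. The empty word is the ancestor, and $u|j=(u_1,\dots,u_j)$. Take a starting point of law $\pi_0$ and, for every word $u$, a Brownian motion $B^u$ and a uniform variable $\xi_u$. All of these are independent of each other and of $Y$.

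For $u\in\mathbb N^K$, let $X^u$ be the solution of (1) on $[0,t]$ that begins at the starting point and is driven by $B^{u|k}$ between times $k\delta$ and $(k+1)\delta$. Its path up to time $k\delta$ depends on $u$ only through $u|(k-1)$. The individual $u|(k-1)$, if born, has $[\mu_k(X^u)+\xi_{u|(k-1)}]$ children, numbered from $1$. So the indicator that $u$ is alive at time $t$ is

$$I_u=\prod_{k=1}^K\mathbf 1\big\{u_k\le[\mu_k(X^u)+\xi_{u|(k-1)}]\big\}.$$

Set

$$S=\sum_{u\in\mathbb N^K}I_u\,\varphi(X^u_t).$$

Repeat the construction $N$ times, with the same $Y$ and independent copies of everything else. Each particle uses its own Brownian motion and its own uniform variable, so this realizes the algorithm. Thus

$$(U_N(t),\varphi)=\frac1N\sum_{i=1}^NS_i,\tag{10}$$

where, given $\mathcal Y$, the $S_i$ are independent copies of $S$. The advantage of this construction is that *the paths $X^u$ are copies of the signal, jointly independent of $Y$*.

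**4. Exact rate of convergence.** In this section $t=K\delta$. We begin with the mean number of pairs of siblings produced at one branching. For $G$ standard normal and $v\ge0$, let

$$\beta(v)=\tilde E\big[b(e^{vG-v^2/2})\big].$$

LEMMA 1. *For $0\le v\le\kappa\sqrt t$, we have $|\beta(v)-\sqrt{2/\pi}\,v|\le Cv^2$.*

PROOF. For every $\mu\ge0$,

$$0\le b(\mu)-2(\mu-1)_+\le(\mu-1)^2.$$

Indeed, the middle expression vanishes for $\mu\le2$. For $\mu>2$ it equals $(\mu-1)(\mu-2)+\{\mu\}(1-\{\mu\})$, and the last term lies between $0$ and $\mu-1$.

Now take $\mu=e^{vG-v^2/2}$ with $v>0$, the case $v=0$ being trivial. Then $\tilde E[(\mu-1)^2]=e^{v^2}-1=O(v^2)$. Since $\mu>1$ exactly when $G>v/2$, and weighting by $\mu$ shifts $G$ by $v$,

$$\tilde E[(\mu-1)_+]=\tilde P(G>-v/2)-\tilde P(G>v/2)=\frac v{\sqrt{2\pi}}+O(v^3).\qquad\square$$

The next identity is the heart of the proof.

PROPOSITION 2. *Let $t=K\delta$ and $v_k=\big(\int_{(k-1)\delta}^{k\delta}|h(X_s)|^2ds\big)^{1/2}$. For every $N\ge1$,*

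$$N\,\tilde E\big[((U_N(t),\varphi)-p_t(\varphi))^2\big]=\tilde E[\varphi(X_t)^2]-\tilde E[p_t(\varphi)^2]+\sum_{k=1}^K\tilde E\big[\beta(v_k)\,g_{k\delta}(X_{k\delta})\big].\tag{11}$$

PROOF. When $\varphi\equiv1$, the sums below have nonnegative terms and turn out to be finite. This justifies exchanging sums and expectations for every bounded $\varphi$. Let $\mathcal G$ be the $\sigma$-field generated by $Y$ and all the paths $X^u$.

*One particle.* Integrating out the uniform variables gives $\tilde E[I_u\mid\mathcal G]=\prod_ka_{u_k}(\mu_k(X^u))$. Each $(X^u,Y)$ has the law of $(X,Y)$. So, by (9),

$$\tilde E[S\mid\mathcal Y]=\tilde E\Big[\varphi(X_t)\sum_{u\in\mathbb N^K}\prod_{k=1}^Ka_{u_k}(\mu_k(X))\Bigm|\mathcal Y\Big]=\tilde E\Big[\varphi(X_t)\prod_{k=1}^K\mu_k(X)\Bigm|\mathcal Y\Big]=p_t(\varphi).\tag{12}$$

By (10), the left side of (11) therefore equals $\tilde E[S^2]-\tilde E[p_t(\varphi)^2]$. Expand $S^2$ as a sum over ordered pairs $(u,w)$. By (12) for $\varphi^2$ and by (4), the pairs with $u=w$ contribute $\tilde E[p_t(\varphi^2)]=\tilde E[\varphi(X_t)^2]$.

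*Two particles.* Fix $k$ and consider the pairs of words that first differ in the $k$th letter. The events $I_u=1$ and $I_w=1$ involve the same uniform variables at the first $k$ branchings and different ones afterwards. Hence

$$\tilde E[I_uI_w\mid\mathcal G]=\prod_{j<k}a_{u_j}(\mu_j(X^u))\;\cdot\;a_{u_k\vee w_k}(\mu_k(X^u))\;\cdot\;\prod_{j>k}a_{u_j}(\mu_j(X^u))\,a_{w_j}(\mu_j(X^w)).$$

For all these pairs, $(X^u,X^w,Y)$ has the same law. It is the law of $(X,X',Y)$, where $X$ and $X'$ are copies of the signal that coincide up to time $k\delta$ and then move independently, and $(X,X')$ is independent of $Y$. We may thus sum over the letters with (9), and the total contribution of these pairs is

$$\tilde E\Big[\varphi(X_t)\varphi(X'_t)\prod_{j<k}\mu_j(X)\;\cdot\;b(\mu_k(X))\;\cdot\;\prod_{j>k}\mu_j(X)\mu_j(X')\Big].$$

Condition on $(X,X')$. The three factors after $\varphi(X_t)\varphi(X'_t)$ involve increments of $Y$ over disjoint intervals, so they are conditionally independent. The first has conditional mean $1$, by (4). The second has conditional mean $\beta(v_k)$, because $\log\mu_k(X)$ is conditionally $N(-v_k^2/2,v_k^2)$. The third is handled by (4) again. The contribution is therefore

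$$\tilde E\Big[\beta(v_k)\,\varphi(X_t)\varphi(X'_t)\exp\int_{k\delta}^tH(X_s,X'_s)\,ds\Big]=\tilde E\big[\beta(v_k)\,g_{k\delta}(X_{k\delta})\big],$$

by the Markov property at time $k\delta$. Summing over $k$ proves (11). $\square$

Lemma 1 and Proposition 2 already determine the rate and the constant. The next lemma serves only to rewrite the constant in terms of $\psi$. It is a second-moment form of the Feynman–Kac representation for (7), which goes back to Pardoux [13], and we prove it directly. The passage to a tensor square is borrowed from uniqueness proofs for the filtering equations (see [11]). The integration in time is the standard duality argument of [7, Section 4.4].

LEMMA 3. *If $\psi$ solves* (7) *and satisfies* (8), *then $\tilde E[\psi_s(x)^2]=g_s(x)$ for all $s\in[0,t]$ and $x\in\mathbb R^d$.*

PROOF. For $F=\chi\otimes\chi$ with $\chi\in\mathcal D(A)$, write $LF=A\chi\otimes\chi+\chi\otimes A\chi+HF$. Put $F_r=\psi_{t-r}\otimes\psi_{t-r}$ and $\Gamma=\sup_r\|F_r\|_\infty$, so that $\tilde E[\Gamma]<\infty$. Define the field $M$ by

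$$F_r=F_0+\int_0^rLF_s\,ds+M_r.\tag{13}$$

In reversed time, (7) is a forward Itô equation driven by the Brownian motion $\bar Y_r=Y_t-Y_{t-r}$. For each $(y,y')$, the product rule gives

$$M_r(y,y')=\int_0^rF_s(y,y')\,(h(y)+h(y'))^*\,d\bar Y_s .$$

The quadratic variation is at most $4\kappa^2t\,\Gamma^2$. By the Burkholder–Davis–Gundy inequality, $\tilde E\sup_r|M_r(y,y')|\le C\tilde E[\Gamma]$, and consequently $\tilde E[M_r(y,y')]=0$.

Fix $x$. Let $Z=(X^x,\hat X^x)$, and let $T$ be its exit time from the centred ball of radius $R>|(x,x)|$. Define deterministic finite measures on this ball by

$$\nu_r(F)=\tilde E\Big[F(Z_r)\,e^{\int_0^rH(Z_s)\,ds};\ r<T\Big].$$

For deterministic $F=\chi\otimes\chi$, apply the product rule to $\chi(X^x_r)\chi(\hat X^x_r)e^{\int_0^rH(Z_s)ds}$, stop at $T$ and take expectations. This gives

$$\Big|\int_0^r\nu_s(LF)\,ds-\nu_r(F)+F(x,x)\Big|\le\varepsilon_R\|F\|_\infty,\qquad\varepsilon_R=e^{\kappa^2t}\tilde P(T\le t).\tag{14}$$

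For $\tau\le t$, apply $\nu_{\tau-r}$ to (13) and integrate over $r\in[0,\tau]$. By Fubini's theorem, used pathwise,

$$\int_0^\tau\nu_{\tau-r}(F_r)\,dr=\int_0^\tau\nu_r(F_0)\,dr+\int_0^\tau\!\!\int_0^{\tau-s}\nu_r(LF_s)\,dr\,ds+\int_0^\tau\nu_{\tau-r}(M_r)\,dr.$$

By (14), the inner integral is within $\varepsilon_R\Gamma$ of $\nu_{\tau-s}(F_s)-F_s(x,x)$. The first of these two terms cancels the left side, which leaves

$$\Big|\int_0^\tau F_r(x,x)\,dr-\int_0^\tau\nu_r(F_0)\,dr-\int_0^\tau\nu_{\tau-r}(M_r)\,dr\Big|\le t\,\varepsilon_R\Gamma.$$

Take expectations, so that the term in $M$ vanishes. Then let $R\to\infty$. We have $\varepsilon_R\to0$ and, since $F_0=\varphi\otimes\varphi$, $\nu_r(F_0)\to g_{t-r}(x)$ boundedly. Hence

$$\int_0^\tau\tilde E[\psi_{t-r}(x)^2]\,dr=\int_0^\tau g_{t-r}(x)\,dr,\qquad0\le\tau\le t.$$

Both integrands are continuous, the first by (7), (8) and dominated convergence. So they are equal. $\square$

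We can now prove the main result.

THEOREM 4. *Let $f,\sigma$ be globally Lipschitz, and let $h,\varphi$ be bounded and continuous. As $\delta\to0$ with $t/\delta$ an integer,*

$$N\sqrt\delta\;\tilde E\big[((U_N(t),\varphi)-p_t(\varphi))^2\big]\longrightarrow c(t),\tag{15}$$

*uniformly in $N\ge1$. If, moreover, $\psi$ solves* (7) *and satisfies* (8), *then*

$$c(t)=\sqrt{\frac2\pi}\int_0^t\tilde E\big[p_s(\psi_s^2|h|)\big]\,ds.\tag{16}$$

*In particular,* (3) *holds under the hypotheses of* [4, Theorem 10].

PROOF. Multiply (11) by $\sqrt\delta$. The right side does not depend on $N$, and its first two terms are $O(\sqrt\delta)$. Since $v_k\le\kappa\sqrt\delta$ and $K=t/\delta$, Lemma 1 shows that the left side of (15) equals

$$\sqrt{\frac2\pi}\;\tilde E\Big[\delta\sum_{k=1}^K\frac{v_k}{\sqrt\delta}\,g_{k\delta}(X_{k\delta})\Big]+O(\sqrt\delta).$$

By the mean value theorem, $v_k/\sqrt\delta$ is a value of $|h(X_s)|$ on $[(k-1)\delta,k\delta]$. The functions $s\mapsto|h(X_s)|$ and $s\mapsto g_s(X_s)$ are continuous and bounded by $C$. The expression in brackets therefore converges, boundedly and for every path, to $\int_0^t|h(X_s)|g_s(X_s)\,ds$. This proves (15).

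The random measure $p_s$ is $\mathcal Y_s$-measurable, and by (4) its mean is the law of $X_s$. The field $\psi_s$ is independent of $\mathcal Y_s$. Lemma 3 then gives

$$\tilde E\big[p_s(\psi_s^2|h|)\big]=\tilde E\big[p_s(g_s|h|)\big]=\tilde E\big[|h(X_s)|\,g_s(X_s)\big],$$

and (16) follows from (6). $\square$

REMARK. Formula (11) shows where the rate comes from. Each of the $t/\delta$ branchings creates on average about $\sqrt{2\delta/\pi}\,|h|$ ordered pairs of siblings per particle. A pair born at $(s,x)$ adds $g_s(x)$ to the second moment of its family.

**5. Times between branchings.** Now let $t$ be arbitrary, and put $K=[t/\delta]$ and $\theta=K\delta$. Following [4, Section 5], let $\bar U_N(t)$ be obtained from $U_N(t)$ by giving each particle the weight $\Lambda_{\theta,t}$ of its path. The same count yields Corollary 11 and Theorem 15 of [4].

COROLLARY 5. *Let $f,\sigma$ be globally Lipschitz, let $h,\varphi$ be bounded and continuous, and fix any $t>0$.*

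(i) *With $\bar U_N(t)$ in place of $U_N(t)$, the limit* (15) *holds as $\delta\to0$, uniformly in $N$.*

(ii) *For $U_N(t)$ itself,* (15) *holds as $\delta\to0$ and $N\delta^{3/2}\to0$.*

PROOF. (i) Repeat the proof of Proposition 2 with $\varphi(X^u_t)\Lambda_{\theta,t}(X^u)$ in place of $\varphi(X^u_t)$. Identity (12) is unchanged. The diagonal term becomes $\tilde E[\varphi(X_t)^2\exp\int_\theta^t|h(X_s)|^2ds]$, which is at most $C$. For a pair of distinct particles, the last product acquires the factor $\Lambda_{\theta,t}(X)\Lambda_{\theta,t}(X')$, so it still covers the whole interval $[k\delta,t]$. The sum over $k$ in (11) is thus unchanged. We conclude as in Theorem 4, since the Riemann sum omits only an interval of length less than $\delta$.

(ii) Without the weights, (12) gives

$$\tilde E[S\mid\mathcal Y]=p',\qquad\text{where } p'=\tilde E[\varphi(X_t)\Lambda_{0,\theta}(X)\mid\mathcal Y].$$

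The count of pairs gives (11) with $p'$ in place of $p_t(\varphi)$, and with the integral in (5) stopped at $\theta-s$. This alters each $g_{k\delta}$ by $O(\delta)$. As $\beta(v_k)=O(\sqrt\delta)$, it alters the sum by $O(\sqrt\delta)$. Hence $N\sqrt\delta\,\tilde E[((U_N(t),\varphi)-p')^2]\to c(t)$.

The variable $(U_N(t),\varphi)-p'$ has mean zero given $\mathcal Y$. So the mean square error exceeds $\tilde E[((U_N(t),\varphi)-p')^2]$ by exactly $\tilde E[(p'-p_t(\varphi))^2]$. By Jensen's inequality and (4),

$$\tilde E[(p'-p_t(\varphi))^2]\le\|\varphi\|_\infty^2\,\tilde E\big[\Lambda_{0,\theta}(X)^2(\Lambda_{\theta,t}(X)-1)^2\big]\le\|\varphi\|_\infty^2\,e^{\kappa^2t}(e^{\kappa^2\delta}-1)\le C\delta.$$

After multiplication by $N\sqrt\delta$, this is $O(N\delta^{3/2})$, which tends to $0$. $\square$

In particular, for $\delta=N^{-\alpha}$, the mean square error multiplied by $N^{1-\alpha/2}$ tends to $c(t)$. This holds for every $\alpha>0$ in the case of $\bar U_N(t)$, and for every $\alpha>2/3$ in the case of $U_N(t)$.
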